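# The Price of Missing Modalities: Minimax Generalization Guarantees in Pairwise Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multimodal metric must often compare objects that were recorded with different modalities. We determine, up to one logarithmic factor, how many examples are needed to learn a Mahalanobis metric when each pair is compared on its shared modalities. The result covers every family of missingness patterns, all modality dimensions and every margin in $(0,1]$, with no norm constraints. The answer is an explicit combinatorial quantity, whose main term is the weighted rank of a matroid on the patterns. For $K$ equal modalities of total dimension $d$ and a fixed margin, it has order $d$ for complete data, $Kd$ for nested patterns, $d\min\{K,d/K\}$ when one modality may be missing, and $\min\{2^Kd,d^2\}$ for arbitrary patterns. The logarithm cannot be removed: with $d$ scalar modalities the sample complexity is $\Theta(d^2\log d/\varepsilon^2)$. We also show that decoupling the sample into independent pairs can increase the required sample size by a factor of nearly $\sqrt d$.

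## 1 Introduction

Multimodal records are rarely complete. One patient has an image and a laboratory panel, another has a panel and a written report, and a retrieval system must still decide whether the two are similar. Huang et al. (2021) began to compare the generalization of models built on different modality subsets. Zhou, Zhang and Liu (2026) extended this framework to pairwise metric learning, and asked how sample size and modality structure together govern generalization. They decouple the sample into independent pairs, bound the resulting Rademacher complexity for diagonal metrics, and argue that finer modalities reduce complexity. Their analysis gives no minimax lower bound. It also leaves open the case of a general metric shared by several modality subsets, because a rotation that diagonalizes the metric mixes observed and missing features.

Sharp results are known for neighboring problems (Table 1). Metric and contrastive learning have been analyzed for complete data (Verma and Branson, 2015; Cao et al., 2016; Alon et al., 2024; Arvanitakis et al., 2026). In regression, fitting a predictor for each missingness pattern leads to an exponential cost (Le Morvan et al., 2020; Ayme et al., 2022). A shared metric differs from both settings. Every pattern induces its own distance, but all these distances come from one matrix.

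**Table 1.** Related guarantees.

| Reference | Setting | Guarantee |
|---|---|---|
| Verma and Branson (2015) | Complete data, bounded norms | Rate $\sqrt{d/n}$ |
| Livni and Mansour (2019) | Abstract pairwise classes | Uniform convergence from slices |
| Ayme et al. (2022) | Regression, one predictor per pattern | Rates from pattern frequencies |
| Arvanitakis et al. (2026) | Triplets on $N$ items, margin $\alpha$ | Optimal VC bound $O(N/\alpha^2)$ |
| Zhou et al. (2026) | Pairwise loss, a fixed modality subset per model | Upper bounds by decoupling |
| **This paper** | One metric, any pattern family, any margin | Minimax rate up to $\sqrt{\log d}$ |

> *Given the ways in which modalities can go missing, how many examples does it take to learn one metric that serves them all?*

This paper makes three contributions.

- We answer the question for every pattern family, with upper and lower bounds on the sample complexity that differ by a factor $O(\log d)$. We prove that this factor is necessary for some families.
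- We evaluate the answer for standard missingness schemes. Refining the modalities can raise the sample complexity exponentially in their number, and it can also lower it.
- We show that decoupling loses a polynomial factor, both as a proof technique and as a training method.

The main tool is a random sketch that estimates all the marginal distances of a metric at once and uses few parameters. Rounding to a class with few parameters is also the strategy of Arvanitakis et al. (2026), who project onto a random line. Here each pattern must be matched with a subspace of the right dimension, so we use a random flag, that is, a nested sequence of subspaces. Counting the parameters extends a theorem of Pimentel-Alarcón, Boston and Nowak (2015) on subspace identifiability. We pass from single comparisons to all pairs by the slicing argument of Livni and Mansour (2019); see also Coregliano and Malliaris (2024).

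## 2 Preliminaries

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

**Multi-modal learning.** The features $[d]$ are partitioned into $K$ modalities. A *pattern* is a nonempty union of modalities, and $\mathcal F$ is the family of patterns that may occur. Modalities may be scalar, so $\mathcal F$ can be any nonempty family of nonempty subsets of $[d]$. Write $\mathbb R^S$ for the vectors supported on $S$. An *object* $x$ consists of a pattern $S\in\mathcal F$ and a vector in $\mathbb R^S$.

The examples $z_i=(x_i,y_i)$, $i\le n$, are i.i.d., and the pattern may depend on the features and the label. Every pair has a symmetric label $Y(z,z')\in\{\pm1\}$, where $+1$ means similar. The usual case is that of *class labels*, where $Y=+1$ exactly when $y=y'$.

**Metric learning.** For $M\succ0$, $\Sigma=M^{-1}$ and $u\in\mathbb R^S$, let

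$$q_M(S,u)=\min_{v:\,v_S=u}v^\top Mv=u^\top(\Sigma_{SS})^{-1}u=\max_{a\in\mathbb R^S}\big(2a\cdot u-a^\top\Sigma a\big).\tag{1}$$

We call $(S,u)$ a *test*. Objects with patterns $S$ and $T$ are at squared distance

$$D_M(x,x')=q_M\big(S\cap T,(x-x')_{S\cap T}\big),$$

which is $0$ if $S\cap T=\emptyset$. This is the classical Mahalanobis distance of the shared features under covariance $\Sigma$. It is also the largest extension of the complete-data distance that respects the modality hierarchy, in the sense that removing a modality never increases a distance.

## 3 Main Results

All proofs are in the appendix.

### 3.1 Key Definitions and Assumptions

**Assumption 3.1.** The margin is $\gamma\in(0,1]$. A symmetric predictor $f(x,x')\in[0,1]$ has loss $f$ on a similar pair and $1-f$ on a dissimilar pair. The metric $M$ predicts $\psi(D_M)$, where

$$\psi(q)=\min\{1,(q-1)_+/\gamma\}.$$

We write $r$ for the expected loss on an independent pair, and $\hat r$ for the average loss over all pairs in the sample. We set $k=\lceil\gamma^{-2}\rceil$, so that $1\le k\gamma^2\le2$.

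*Remark.* This is the truncated hinge loss of Verma and Branson (2015) with thresholds $1$ and $1+\gamma$. We assume no bound on the data or on $M$.

**Definition 3.2.** A family $\mathcal B$ of nonempty sets is *free* if every nonempty $\mathcal A\subseteq\mathcal B$ satisfies

$$\Big|\bigcup\mathcal A\Big|\ \ge\ \min_{B\in\mathcal A}|B|+|\mathcal A|-1.$$

Let $w(\mathcal F)$ be the maximum of $\sum_{B\in\mathcal B}|B|$ over free subfamilies $\mathcal B\subseteq\mathcal F$.

*Remark.* A chain is free. Among the $d$ sets that omit one feature, no three form a free family.

**Definition 3.3.** Let $\mathcal F^{\downarrow k}$ consist of the nonempty sets obtained by deleting fewer than $k$ features from a pattern. Call a pair $\{i,j\}$, possibly with $i=j$, *co-observed* if some pattern contains it. Let $p_k(\mathcal F)$ be the largest number of co-observed pairs that can each be assigned to one of their endpoints, with at most $k$ pairs per feature. The *modality complexity* is

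$$W_k(\mathcal F)=w(\mathcal F^{\downarrow k})+p_k(\mathcal F).$$

*Remark.* For $\gamma=1$ this is $w(\mathcal F)+|\bigcup\mathcal F|$. It is then at most $2w(\mathcal F)$, because a minimal subfamily covering $\bigcup\mathcal F$ is free.

### 3.2 Foundational Findings for Metrics with Missing Modalities

Let $G=(g_1,\dots,g_L)$ be vectors in $\mathbb R^d$, with $L\ge d$. Call $G$ *regular* if, for every nonempty $S\subseteq[d]$, the restrictions of $g_1,\dots,g_{|S|}$ to $S$ are linearly independent. There is then a unique $a_S=a_S(G)\in\mathbb R^S$ with

$$a_S\cdot g_j=0\quad(j<|S|),\qquad a_S\cdot g_{|S|}=1.\tag{2}$$

**Theorem 3.4.** For all $G$ in an open set of full measure, $G$ is regular, and a family $\mathcal B$ is free if and only if the vectors $(a_B)_{B\in\mathcal B}$ are linearly independent.

> **Insight 1.** Free families are the independent sets of a matroid, so $w$ can be computed greedily. For sets of equal size, this is due to Pimentel-Alarcón et al. (2015). Unequal sizes are needed to treat hierarchies of modalities.

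With independent uniform signs $\sigma_i$, define the worst-case Rademacher complexity

$$\mathfrak R_n(\mathcal F)=\sup_{S_i\in\mathcal F,\ u_i\in\mathbb R^{S_i}}\ \mathbb E\sup_{M\succ0}\frac1n\sum_{i=1}^n\sigma_i\,\psi\big(q_M(S_i,u_i)\big).$$

**Theorem 3.5.** For every $\mathcal F$, $\gamma$ and $n$,

$$c\min\Big\{1,\sqrt{W_k(\mathcal F)/n}\Big\}\ \le\ \mathfrak R_n(\mathcal F)\ \le\ C\sqrt{W_k(\mathcal F)\log(2d)/n}.$$

> **Insight 2.** A margin lets us ignore small relative errors in the distances. At that accuracy, the marginal distances of $M$ have about $W_k(\mathcal F)$ degrees of freedom in total.

### 3.3 Minimax Bounds and the Impact of Modality

An object with pattern $T$ is compared with others on the patterns $\mathcal F|_T=\{S\cap T:S\in\mathcal F\}\setminus\{\emptyset\}$. Put

$$W^*=\max_{T\in\mathcal F}W_k(\mathcal F|_T).$$

**Theorem 3.6 (main theorem).** Let $n\ge2$.

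(a) For every distribution and every pair label, with probability at least $1-\delta$,

$$\sup_{M\succ0}|r(M)-\hat r(M)|\le C\sqrt{\frac{W^*\log(2d)}n}+\sqrt{\frac{2\log(2/\delta)}n}.$$

(b) For every learner $\hat f$, whether or not it outputs a metric, some distribution with binary class labels satisfies

$$\mathbb E\,r(\hat f)-\inf_{M\succ0}r(M)\ \ge\ c\min\Big\{1,\sqrt{W^*/n}\Big\}.$$

If $[d]\in\mathcal F$, both statements hold with $W_k(\mathcal F)$ in place of $W^*$.

> **Insight 3.** For small $\varepsilon$, excess risk $\varepsilon$ requires order $W^*/\varepsilon^2$ examples. Empirical risk minimization over all pairs achieves it with a factor $O(\log 2d)$ more, and does not need to know $\mathcal F$.

**Corollary 3.7.** For $K\ge2$ modalities of dimension $d/K$ each, the modality complexity has the following order.

| Patterns | $W_k(\mathcal F)$ | Fixed margin |
|---|---|---|
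| Complete data only | $d\min\{k,d\}$ | $d$ |
| The first $j$ modalities, $1\le j\le K$ | $d\min\{Kk,d\}$ | $Kd$ |
| At most one modality missing | $d\min\{Kk,\ d/K+k,\ d\}$ | $d\min\{K,d/K\}$ |
| All patterns | $d\min\{2^Kk,d\}$ | $\min\{2^Kd,d^2\}$ |

> **Insight 4.** The effect of granularity depends on the missingness scheme. When one modality may fail, the complexity at a fixed margin rises to $d^{3/2}$ at $K\approx\sqrt d$ and falls back to $d$ at $K=d$. Beyond the peak, finer modalities do reduce complexity, as Zhou et al. (2026) suggest. When all patterns occur, the complexity doubles with each modality until it reaches $d^2$.

**Theorem 3.8.** Let $d\ge2$ and let $\mathcal F$ contain all nonempty subsets of $[d]$. For every $\gamma\in(0,1]$, both $\mathfrak R_n(\mathcal F)$ and the minimax excess risk have order $\min\{1,\sqrt{d^2\log d/n}\}$.

> **Insight 5.** Since $W_k\le2d^2$, the logarithm in the upper bounds cannot be removed. Missing modalities can make the effective dimension of a metric larger than its number of entries.

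**Theorem 3.9.** Let $\gamma=1$ and $d=2m^2$ with $m\ge2$. There are a family $\mathcal F$, a distribution of objects, and a collection of pair labels, each with zero risk under some metric, such that:

(a) $W^*\le Cd^{3/2}$. Hence $O(d^{3/2}\log d/\varepsilon^2)$ objects suffice for risk $\varepsilon$ when all pairs are used.

(b) Let $2\le n\le d^2/4$. A learner that sees all $n$ objects, but only the labels of the $\lfloor n/2\rfloor$ disjoint pairs $(z_i,z_{\lfloor n/2\rfloor+i})$, has expected risk at least $1/20$ for some label in the collection. The expected Rademacher complexity of the loss class on these pairs is at least $1/40$.

> **Insight 6.** The decoupling inequality (Clémençon et al., 2008) is valid, but it can be far from sharp here. A fixed object meets at most $|\mathcal F|$ intersection patterns, while independent pairs can meet order $|\mathcal F|^2$. Livni and Mansour (2019) observed such gaps for abstract graph classes. Missing modalities produce one for Mahalanobis metrics.

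## 4 Conclusion

The sample complexity of learning a shared Mahalanobis metric is determined, up to a necessary logarithm, by how the missingness patterns overlap. The result is distribution-free, and its lower bounds use nearly redundant features and value-dependent missingness. Smaller rates may hold for well-conditioned metrics or for data missing completely at random. We make no claim about the running time of empirical risk minimization.

## Impact Statement

This work is theoretical. It may help in planning data collection, since it identifies which combinations of missing modalities are statistically expensive.

## Appendix

Besides textbook inequalities and the theorems of Hall and König, we use the following results.

- **(T1)** Assign to each instance a real polynomial $P$ of degree at most $\Delta$ in $\nu$ variables. The classifiers $\mathbf 1[P(\omega)>0]$, $\omega\in\mathbb R^\nu$, have VC dimension at most $C\nu\log(2\Delta)$ (Warren, 1968).
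- **(T2)** A binary class of VC dimension $V$ has Rademacher complexity at most $C\sqrt{V/n}$ (Dudley, 1978).
- **(T3)** If $|f_i(t)-f_i(t')|\le \Lambda|h_i(t)-h_i(t')|$ for all $i,t,t'$, then $\mathbb E\sup_t\sum\sigma_if_i(t)\le \Lambda\,\mathbb E\sup_t\sum\sigma_ih_i(t)$ (Meir and Zhang, 2003).
- **(T4)** If $\Gamma$ is a sum of $m\ge s$ outer products of independent standard Gaussian vectors in $\mathbb R^s$, and $z\neq0$ is fixed, then $|z|^2/z^\top\Gamma^{-1}z\sim\chi^2_{m-s+1}$ (Muirhead, 1982).
- **(T5)** If the nonzero entries of a matrix are algebraically independent, its rank is the maximum size of a matching in their bipartite graph (Edmonds, 1967).

### A Proof of Theorem 3.4 and a Reduction

**Independent implies free.** Almost every $G$ is regular. Suppose that $(a_B)_{B\in\mathcal B}$ are independent, and let $\mathcal A\subseteq\mathcal B$ have union $U$ and minimum size $s$. Its vectors lie in $\mathbb R^U$ and are orthogonal to $g_1,\dots,g_{s-1}$, whose restrictions to $U$ are independent. Hence $|\mathcal A|\le|U|-s+1$.

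**Free implies independent.** Let $\mathcal B$ be free. The $a_B$ are rational functions of $G$. It therefore suffices to find one $G$ for which the systems (2), for $B\in\mathcal B$, are nonsingular and have independent solutions.

Choose $\alpha_B\in\mathbb R^B$ with algebraically independent entries. By (T5) and Hall's theorem, these vectors are independent. Let $U_j=\operatorname{span}\{\alpha_B:|B|>j\}$. Apply (T5) and the deficiency form of Hall's theorem to their restrictions to the complement of a set $S$. This gives

$$\dim(U_j\cap\mathbb R^S)=\max_{\mathcal A}\Big(|\mathcal A|-\Big|\bigcup\mathcal A\setminus S\Big|\Big),$$

where $\mathcal A$ ranges over subfamilies of $\{B\in\mathcal B:|B|>j\}$.

Take $S\in\mathcal B$ and $j\le|S|$. Freeness of $\mathcal A\cup\{S\}$ gives $|S\cup\bigcup\mathcal A|\ge|\mathcal A|+j$. Indeed, if $j<|S|$ the minimum size is at least $j+1$, and if $j=|S|$ then $S\notin\mathcal A$. Thus $\dim(U_j\cap\mathbb R^S)\le|S|-j$. Equivalently, the projection of $U_j^\perp$ onto $\mathbb R^S$ has dimension at least $j$.

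We can now choose $g_j\in U_j^\perp$ successively, avoiding finitely many proper subspaces, so that $g_1,\dots,g_j$ are independent on every $S\in\mathcal B$ with $|S|\ge j$. Since $\alpha_B\perp g_j$ for $j<|B|$, each $a_B$ is a nonzero multiple of $\alpha_B$. So the $a_B$ are independent.

There are finitely many families, and regularity and independence are open conditions. ∎

Call $G$ *generic* if it satisfies the conclusion of Theorem 3.4. We record two consequences.

**(F1)** Scan a family $\mathcal E$ in order of decreasing size, keeping each set that preserves freeness. The resulting *greedy basis* $\mathcal B$ has $\sum_B|B|=w(\mathcal E)$. For every generic $G$ and $S\in\mathcal E$, the vector $a_S$ lies in $\operatorname{span}\{a_B:B\in\mathcal B,\ |B|\ge|S|\}$.

**(F2)** For $j<|S|$, the space $A_{S,j}=\{a\in\mathbb R^S:a\perp g_1,\dots,g_j\}$ has dimension $|S|-j$. By (2), a basis is given by the $a_{S'}$ along any chain of subsets of $S$ of sizes $j+1,\dots,|S|$.

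Split $\mathcal F$ into the *large* patterns $\mathcal F_+$, of size at least $5k$, and the remaining *small* patterns $\mathcal F_-$. Put $w_+=w(\mathcal F_+^{\downarrow k})$ and $p_-=p_k(\mathcal F_-)$.

**Lemma A.1.** $w_++p_-\le W_k(\mathcal F)\le11(w_++p_-)$.

*Proof.* Both $w$ and $p_k$ are monotone and subadditive. It remains to bound $w(\mathcal F_-^{\downarrow k})$ and $p_k(\mathcal F_+)$.

A free subfamily of $\mathcal F_-^{\downarrow k}$ has distinct representatives $i_B\in B$ by Hall's theorem. Assign to $i_B$ any $\lceil|B|/5\rceil\le k$ pairs $\{i_B,j\}$ with $j\in B$. Each pair occurs at most twice, so $w(\mathcal F_-^{\downarrow k})\le10p_-$.

Next, order $\mathcal F_+$, and let $S$ have $n_S$ features that lie in no earlier pattern. By deleting such features, form an increasing chain of $\min\{k,n_S\}$ sets of consecutive sizes ending at $S$. In the combined list, every set contains a feature that lies in no earlier set, so the list is free. The chain of $S$ has total size at least $\frac45|S|\min\{k,n_S\}\ge\frac45kn_S$. Hence $p_k(\mathcal F_+)\le k|\bigcup\mathcal F_+|\le\frac54w_+$. ∎

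### B The Upper Bound in Theorem 3.5

For a generic $G$ of length $d+6k$ and a test $(S,u)$ with $s=|S|$, define

$$Q_G(S,u)=\begin{cases}\displaystyle\max_{0\ne a\in A_{S,s-k}}\frac{(a\cdot u)^2}{\sum_{j=s-k+1}^{s+k}(a\cdot g_j)^2},&S\in\mathcal F_+,\\[3ex] u^\top(\Gamma_{SS})^{-1}u,\quad\text{where }\Gamma=\sum_{j\le6k}g_jg_j^\top,&S\in\mathcal F_-.\end{cases}$$

**Step 1: the sketch is accurate.** Let the $g_j$ be independent $N(0,M^{-1})$ vectors, and let $u\ne0$. A linear change of variables on $\mathbb R^S$ makes their restrictions standard Gaussian and gives $q_M(S,u)=|u|^2$.

If $S$ is large, $A_{S,s-k}$ is then a uniformly random $k$-dimensional subspace, independent of the later $g_j$. By (T4),

$$Q_G/q_M\sim\mathrm{Beta}\big(\tfrac k2,\tfrac{s-k}2\big)\big/\chi^2_{k+1},$$

with independent factors. If $S$ is small, $Q_G/q_M\sim1/\chi^2_{6k-s+1}$.

We have $\operatorname{Var}\log\chi_m^2=\sum_{i\ge0}(m/2+i)^{-2}\le6/m$. The logarithm of the beta variable has variance at most $\operatorname{Var}\log\chi_k^2$. Therefore

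$$\log Q_G(S,u)=\log q_M(S,u)+\mu_S+Z_S,\qquad \mathbb EZ_S=0,\quad \mathbb EZ_S^2\le12/k\le12\gamma^2,\tag{3}$$

where the constant $\mu_S$ and the law of $Z_S$ depend on neither $M$ nor $u$.

**Step 2: the sketch has few parameters.** We show that every $Q_G(S,u)$ is a rational function, of degree at most $(2d)^C$, of a common list of at most $2w_++6p_-$ numbers determined by $G$. The denominators will be nonzero for generic $G$.

For the large patterns, let $\mathcal B$ be a greedy basis of $\mathcal F_+^{\downarrow k}$. Record the entries of each $a_B$ and the numbers $a_B\cdot g_j$ for $|B|<j\le|B|+2k$. Since $|B|>4k$, this takes at most $2w_+$ numbers.

Let $S'\in\mathcal F_+^{\downarrow k}$. By (F1), $a_{S'}=\sum_{|B|\ge|S'|}c_Ba_B$. The coefficients solve the linear system

$$\sum_{|B|\ge|S'|}c_Ba_B\in\mathbb R^{S'},\qquad\sum_{|B|=|S'|}c_B=1.$$

The solution is unique, because any solution gives a vector satisfying (2) and the $a_B$ are independent. By the normal equations and Cramer's rule, the $c_B$ are rational functions of the recorded numbers, of degree $O(d)$ and with a common nonzero denominator. The same then holds for $a_{S'}$, and for $a_{S'}\cdot g_j$ whenever $j\le|S'|+2k$.

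In the basis (F2) of $A_{S,s-k}$, we have $Q_G(S,u)=z^\top H^{-1}z$. Here $z$ lists the numbers $a_{S'}\cdot u$, and $H$ is the nonsingular $k\times k$ Gram matrix of the vectors $(a_{S'}\cdot g_j)_{s-k<j\le s+k}$. Since $k\le d$ whenever a large pattern exists, the degree is at most $(2d)^C$.

For the small patterns, König's theorem gives a set $U\subseteq[d]$ with

$$p_-=k|U|+\#\{\text{pairs co-observed in }\mathcal F_-\text{ and not contained in }U\}.$$

Record the coordinates in $U$ of $g_1,\dots,g_{6k}$, and record $\Gamma_{ij}$ for the pairs counted in the last term. This takes at most $6p_-$ numbers. Every entry of $\Gamma_{SS}$ is a polynomial of degree at most two in them, which proves the claim.

**Step 3: averaging.** Consider the classifiers $\mathbf 1[Q_G(S,u)>e^{\mu_S}\tau]$, with $G$ generic and $\tau>0$. Multiply by the squared denominator and apply (T1) and Lemma A.1. This class has VC dimension at most $CW_k(\mathcal F)\log(2d)$.

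Let $\zeta$ be uniform on $[-6\gamma,6\gamma]$ and independent of $G$. Define $\phi_S(q)=\mathbb P(\log q+Z_S>\zeta)$, with $\phi_S(0)=0$. By (3), the function $(S,u)\mapsto\phi_S(q_M(S,u))$ is an average of the classifiers above. By (T2), these functions have Rademacher complexity at most $C\sqrt{W_k(\mathcal F)\log(2d)/n}$.

For $1\le q\le1+\gamma$, Chebyshev's inequality gives

$$\frac{d\phi_S}{d\log q}\ge\frac{\mathbb P(|Z_S|<5\gamma)}{12\gamma}\ge\frac1{24\gamma},\qquad\text{while}\qquad\frac{d\psi}{d\log q}\le\frac2\gamma.$$

Both functions are nondecreasing, and $\psi$ is constant on each side of this interval. Hence $|\psi(q)-\psi(q')|\le48|\phi_S(q)-\phi_S(q')|$ for all $q,q'\ge0$. Now (T3) gives the upper bound. ∎

### C The Lower Bound in Theorem 3.5

Call a list of $N$ tests *$\kappa$-flexible* if

$$\mathbb E\sup_M\sum_{i\le N}\sigma_i\psi(q_M(S_i,u_i))\ge\kappa N.$$

Such a list gives $\mathfrak R_n\ge c\kappa\min\{1,\sqrt{N/n}\}$. For $n\le N$, take a random sublist. For $n>N$, repeat each test $m=\lfloor n/N\rfloor$ times and pad with tests having $u=0$; then use Jensen's inequality and $\mathbb E|\sigma_1+\dots+\sigma_m|\ge\sqrt{m/2}$.

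By Lemma A.1, the next two lemmas therefore prove the lower bound. In both, set $\theta=\gamma/12$, so that $k\theta^2\le1/72$.

**Lemma C.1.** There is a $\frac18$-flexible list of at least $w_+/4$ tests with patterns in $\mathcal F_+$.

*Proof.* **Levels.** Let $j_b=2kb+o$, where $o\in\{0,k\}$. A set has *level* $b$ if its size lies in $(j_b,j_{b+1}]$. Let $\mathcal E$ consist of the sets contained in a large pattern of the same level.

If $B\subseteq S$ and $|S\setminus B|<k$, then $B$ and $S$ have the same level for at least one value of $o$. So we may choose $o$ with $w(\mathcal E)\ge w_+/2$. Every level that occurs has $j_b\ge3k$. Hence $b\ge1$, and $j_b\ge|B|/2$ for every $B$ of level $b$.

Let $\mathcal B$ be a greedy basis of $\mathcal E$, and fix a generic $G$. Complete $(a_B)_{B\in\mathcal B}$ to a basis of $\mathbb R^d$ with vectors of level $0$. Write $c_b(a)$ for the level-$b$ coordinates of $a$ in this basis.

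**Separating the levels.** Let $S\in\mathcal F_+$ have level $b$. Then

$$\{a\in\mathbb R^S:c_{b'}(a)=0\text{ for all }b'<b\}=A_{S,j_b}.$$

The inclusion $\subseteq$ follows from (2), and $\supseteq$ follows from (F1) and (F2). The map $c_b$ is injective on this space, because a vector in its kernel is orthogonal to $g_1,\dots,g_{|S|}$.

Define $M_t\succ0$ by $a^\top M_t^{-1}a=\sum_bt^{2b}|c_b(a)|^2$. By (1), for every $v\in\mathbb R^d$,

$$q_{M_t}(S,t^bv_S)=\max_{a\in\mathbb R^S}\Big(2a\cdot v-\sum_{b'}t^{2(b'-b)}|c_{b'}(a)|^2\Big)\ \xrightarrow[t\to0]{}\ \max_{a\in A_{S,j_b}}\big(2a\cdot v-|c_b(a)|^2\big).\tag{4}$$

To justify the limit, note that $\sum_{b'\le b}|c_{b'}(a)|^2$ is positive definite on $\mathbb R^S$, so the maximizers stay bounded. Their lower-level coordinates are forced to zero, and the higher-level terms vanish.

**Encoding the signs.** Take a sign $\sigma_{B,l}$ for every $B\in\mathcal B$ and $l\le j_b$, where $b$ is the level of $B$. There are at least $w(\mathcal E)/2\ge w_+/4$ signs. By regularity, we can choose $\xi_B\in\mathbb R^B$ with $\xi_B\cdot g_l=\theta\sigma_{B,l}$ for all $l\le j_b$. Put

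$$a_B^\eta=a_B+\eta^b\xi_B.$$

For each $j$, consider the equations $a_B^\eta\cdot g=\mathbf 1[j=|B|]$, over $B\in\mathcal B$ with $|B|\ge j$. At $\eta=0$ they have independent rows and are solved by $g_j$. So they have solutions $g_j^\eta\to g_j$ as $\eta\to0$. For small $\eta$, the sequence $G^\eta$ is generic and $a_B(G^\eta)=a_B^\eta$. Build $M_t$ from $G^\eta$, keeping the same level-$0$ vectors.

**Reading the signs.** Fix $(B,l)$ of level $b$, and a large pattern $S\supseteq B$ of that level. Choose $h_B$ with $a_{B'}\cdot h_B=\mathbf 1[B'=B]$ for all $B'\in\mathcal B$. Put $v=\eta^{-b}g_l+h_B$, which does not depend on the signs. Then

$$a_{B'}^\eta\cdot v=\begin{cases}\mathbf 1[B'=B]+\theta\sigma_{B',l}+O(\eta),&B'\text{ of level }b,\\ O(\eta),&B'\text{ of higher level}.\end{cases}$$

Let $P$ be the orthogonal projection onto $c_b(A_{S,j_b})$, computed for $G$. This space has dimension at most $2k$ and contains the coordinate vector $e_B$. Let $\sigma^{(l)}$ be the vector of signs $\sigma_{B',l}$ with $B'$ of level $b$. The basis (F2) and its coordinates vary continuously with $G^\eta$. So as $\eta\to0$, the right side of (4) tends to

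$$|P(e_B+\theta\sigma^{(l)})|^2=X+2\theta\sigma_{B,l},\qquad X=1+\theta^2|P\sigma^{(l)}|^2.$$

Since $Pe_B=e_B$, the variable $X$ is independent of $\sigma_{B,l}$. Also $1\le\mathbb EX\le37/36$ and $\operatorname{Var}X\le2\theta^4\operatorname{rank}P\le\theta^2/18$.

Set $\lambda=(1+\gamma/2)/\mathbb EX$, which lies in $[36/37,3/2]$. With probability at least $17/18$ we have $|X-\mathbb EX|\le\theta$, and then both numbers $\lambda(X\pm2\theta)$ lie in $[1,1+\gamma]$. As $\psi$ is nondecreasing,

$$\mathbb E\,\sigma_{B,l}\,\psi\big(\lambda(X+2\theta\sigma_{B,l})\big)\ge\frac12\cdot\frac{17}{18}\cdot\frac{4\theta\lambda}\gamma>\frac18.$$

Use the tests $(S,\sqrt\lambda\,t^bv_S)$. There are finitely many tests and sign vectors. The strict inequality therefore persists if we first fix a small $\eta$ and then a small $t$. ∎

**Lemma C.2.** There is a $\frac1{2500}$-flexible list of at least $p_-/8$ tests with patterns in $\mathcal F_-$.

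*Proof.* Take an assignment attaining $p_-$. If at least half of its pairs have the form $\{i,i\}$, use tests $(S,e_i)$ with $i\in S$. Diagonal metrics set their values independently, so this list is $\frac12$-flexible.

Otherwise, a random partition shows that some partition $[d]=L\sqcup R$ has $N\ge p_-/8$ pairs $\{i,j\}$ with $i\in L$ that are assigned to $j\in R$. Let $\Xi\in\mathbb R^{R\times L}$ have independent standard Gaussian entries at these positions and zeros elsewhere. Define

$$v^\top Mv=|v_L|^2+|v_R-\theta\,\Xi v_L|^2.$$

For each of these pairs, choose a small pattern $S$ containing it, and let $q=q_M(S,e_i-e_j)$.

Let $v$ be the minimizer in (1), and let $\rho=v_R-\theta\Xi v_L$. The gradient of $q$ in $\Xi$ is $-2\theta\rho v_L^\top$, which has Frobenius norm at most $\theta q$. The Gaussian Poincaré inequality gives $\operatorname{Var}\log q\le\theta^2$.

Put $\xi=\Xi_{R\cap S,\,i}$, $\Xi'=\Xi_{R\cap S,\,L\setminus S}$ and $H=(I+\theta^2\Xi'\Xi'^\top)^{-1}$. Solving the least-squares problem gives $\rho_{R\cap S}=-H(e_j+\theta\xi)$ and $q\le1+|e_j+\theta\xi|^2$. Thus $\mathbb Eq\le2+5k\theta^2\le3$, and

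$$\partial q/\partial\Xi_{ji}=2\theta Z,\qquad Z=e_j^\top H(e_j+\theta\xi).$$

The vector $\xi$ is independent of $H$, we have $0\prec H\preceq I$, and row $j$ of $\Xi$ has at most $k$ nonzero entries. Using $H_{jj}\ge1/(H^{-1})_{jj}$ and Jensen's inequality, we get

$$\mathbb EZ\ge(1+k\theta^2)^{-1}\ge0.98,\qquad\mathbb EZ^2\le1+\theta^2.$$

Choose $\lambda$ with $\mathbb E\log(\lambda q)=\frac12\log(1+\gamma)$. This value is at least $\gamma/3$, and $\lambda\ge1/\mathbb Eq\ge1/3$. By Chebyshev's inequality, $\lambda q\notin(1,1+\gamma)$ with probability at most $1/16$. Gaussian integration by parts and Cauchy–Schwarz now give

$$\mathbb E\,\Xi_{ji}\psi(\lambda q)=\frac{2\theta\lambda}\gamma\,\mathbb E\big[Z\,\mathbf 1_{1<\lambda q<1+\gamma}\big]\ge\frac{0.98-0.26}{18}=\frac1{25}.$$

So the tests $(S,\sqrt\lambda(e_i-e_j))$ have expected supremum at least $N/25$ with Gaussian multipliers. Multipliers larger than $50$ in absolute value contribute at most $N/50$. By (T3), the others contribute at most $50$ times the Rademacher supremum. That supremum is therefore at least $N/2500$. ∎

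### D Proof of Theorem 3.6

**(a)** The loss is $\ell_M(z,z')=\frac12+Y(z,z')\big(\psi(D_M(x,x'))-\frac12\big)$. If $z$ has pattern $T$, the class $\{\ell_M(z,\cdot)\}$ has Rademacher complexity at most $\mathfrak R_n(\mathcal F|_T)$. With $z,z'$ fresh examples, write

$$r-\hat r=\mathbb E_z\Big[\mathbb E_{z'}\ell_M(z,z')-\frac1n\sum_i\ell_M(z,z_i)\Big]+\frac1n\sum_i\Big[\mathbb E_{z'}\ell_M(z_i,z')-\frac1{n-1}\sum_{j\ne i}\ell_M(z_i,z_j)\Big].$$

Condition on the first argument in each bracket and symmetrize. This gives

$$\mathbb E\sup_M(r-\hat r)\le2\max_T\mathfrak R_n(\mathcal F|_T)+2\max_T\mathfrak R_{n-1}(\mathcal F|_T),$$

and the same bound holds for $\hat r-r$. Changing one example changes $\hat r$ by at most $2/n$. Theorem 3.5 and McDiarmid's inequality prove (a).

**(b)** Let $T$ attain $W^*$. Appendix C gives a $\kappa$-flexible list $(S_i\cap T,u_i)_{i\le N}$ with $S_i\in\mathcal F$, $N\ge cW^*$ and $\kappa=1/2500$. Let $x_0$ have pattern $T$ and value $0$. Let $x_i$ have pattern $S_i$ and value $u_i$, padded with zeros.

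For signs $\sigma$ and $0<\varepsilon\le\frac12$, define a distribution as follows. With probability $\frac12$, output $(x_0,+1)$. Otherwise choose $i$ uniformly, and output $x_i$ with a class label $y\in\{\pm1\}$ of mean $-\varepsilon\sigma_i$. We may reveal the index $i$ to the learner. Every predictor $f$ satisfies

$$r(f)=\frac38+\frac{f(x_0,x_0)}4-\frac\varepsilon{2N}\sum_i\sigma_i\Big(f(x_0,x_i)-\frac12\Big)+E_f,\qquad|E_f|\le\frac{\varepsilon^2}8,$$

where $E_f$ comes from pairs of two nonzero indices. Every metric has $f(x_0,x_0)=0$.

Flipping one $\sigma_i$ changes the law of the sample by a Kullback–Leibler divergence of at most $3n\varepsilon^2/(2N)$. For uniformly random $\sigma$, Pinsker's inequality then gives $\mathbb E\,\sigma_i\hat f(x_0,x_i)\le\frac\varepsilon2\sqrt{n/N}$. The average excess risk is therefore at least

$$\frac\varepsilon2\Big(\kappa-\frac\varepsilon2\sqrt{n/N}\Big)-\frac{\varepsilon^2}4.$$

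For $\varepsilon=\frac\kappa2\min\{1,\sqrt{N/n}\}$, this is at least $\kappa\varepsilon/4$, which proves (b).

Finally, $\mathfrak R_n(\mathcal F|_T)\le\mathfrak R_n(\mathcal F)$: pad the tests with zeros and replace $\Sigma$ by $\Sigma_{TT}\oplus I$. So (a) holds with $W_k(\mathcal F)$. If $[d]\in\mathcal F$, so does (b), by taking $T=[d]$. ∎

### E Proof of Corollary 3.7

**Upper bounds.** We always have $p_k\le d\min\{k,d\}$. A free subfamily of $\mathcal F^{\downarrow k}$ has at most $d$ members, and at most $k$ of them come from any one pattern. In the third row, all sets have size greater than $d-d/K-k$, so a free subfamily has at most $d/K+k$ members. Each member has size at most $d$, and the upper bounds follow.

**Lower bounds.** Suppose that every nonempty subfamily $\mathcal A$ of some $\mathcal F_0\subseteq\mathcal F$ satisfies

$$\Big|\bigcup\mathcal A\Big|-\min_{S\in\mathcal A}|S|\ge4k(|\mathcal A|-1).\tag{5}$$

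Replace each $S\in\mathcal F_0$ by a chain of $\min\{k,|S|\}$ sets of consecutive sizes ending at $S$. By (5), different chains share no set. A subfamily that meets $m\ge2$ chains has at most $mk$ members, and its union has size at least $\min|S|+4k(m-1)-mk\ge\min|S|+mk$. So the chains together form a free family, and

$$W_k(\mathcal F)\ge\frac12\sum_{S\in\mathcal F_0}|S|\min\{k,|S|\}.$$

For the first row, take the complete pattern. For the second, take every $\lceil4kK/d\rceil$-th pattern, starting from the largest. For the third, take $\min\{K,1+\lfloor d/(4kK)\rfloor\}$ incomplete patterns.

For the fourth row, the complete pattern suffices if $d<64k$. Otherwise let $J\le K$ be the largest integer with $32k2^J\le d$. Merge the modalities into $J$ groups of at least $d/(2J)$ features each, and let $\mathcal F_0$ consist of all nonempty unions of groups.

Given $\mathcal A$ with $|\mathcal A|\ge2$, let $j\ge1$ be the largest number of groups of $\bigcup\mathcal A$ that one member omits. The left side of (5) is at least $jd/(2J)$. On the other hand,

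$$|\mathcal A|\le\sum_{i\le j}\binom Ji\le\frac{4j2^J}J.$$

The last inequality is trivial for $j\ge J/4$, and otherwise follows from Hoeffding's bound $2^Je^{-J/8}$. Thus (5) holds, and $W_k(\mathcal F)\ge k2^Jd/4\ge cd\min\{2^Kk,d\}$. ∎

### F Proof of Theorem 3.8

The upper bounds follow from $W_k\le2d^2$. For the lower bounds, we find $cd^2\log d$ tests on which $\psi(q_M)$ takes every pattern of zeros and ones. Such a list is $\frac12$-flexible, so the arguments of Appendices C and D apply. Bounded $d$ is covered by Theorems 3.5 and 3.6, so let $m=\lfloor\sqrt d/2\rfloor\ge16$.

**A class with an extra logarithm.** For $x\in[m]^m$, let $h_x(\alpha)=1$ if $\alpha\in[m]^m$ differs from $x$ in every position, and let $h_x(\alpha)=0$ otherwise. We claim that this class has VC dimension at least $cm\log m$. Eisenstat and Angluin (2007) found a similar gain for unions.

Greedy selection gives at least $m^{m/2}2^{-m}\ge m^{m/4}$ words at pairwise Hamming distance more than $m/2$. A uniformly random $\alpha$ separates the classifiers of two such words with probability at least $\frac14(1-e^{-1/2})>\frac1{12}$. By a union bound, some $N=\lceil24m\ln m\rceil$ points separate all of them. The class thus has at least $e^{N/100}$ patterns on $N$ points, and Sauer's lemma proves the claim.

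**The metric.** We store a word $x_{b,p}\in[m]^m$ for every $p\in[m]$ and every even $b$ with $2\le b\le m^2-m$. Use input features $v_j,v'_j$ for $j\le m^2$, and output features $y_{i,p},y'_{i,a}$ for $i,p,a\in[m]$. Any remaining features are always hidden. Define

$$L_{i,p}=\sum_b\Big[t^{b^2}\big(x_{b,p}(i)\,v_{i+b}+v'_{i+b}\big)-t^{(b-1)^2}v_{i+b-1}\Big],\qquad L'_{i,a}=\sum_bt^{b^2}\big(a\,v_{i+b}+v'_{i+b}\big).$$

Let $M$ be the quadratic form $\sum(y_{i,p}-L_{i,p})^2+\sum(y'_{i,a}-L'_{i,a})^2$. It is only semidefinite. Once $t$ is fixed, adding a small multiple of the identity changes the finitely many minima below by arbitrarily little.

**The tests.** The test $(b,p,\alpha)$ is defined as follows.

- It observes the outputs $y_{i,p}$ and $y'_{i,\alpha(i)}$, for $i\in[m]$, with value $0$, and hides the other outputs.
- It hides $v'_{i+b}$ for $1\le i\le m$, and $v_{i+b}$ for $1\le i<m$.
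- It observes all other inputs, with value $0$ except for $v_{m+b}$.

For $i\in[m]$, write $(v_{i+b},v'_{i+b})=t^{-b^2-(2b-1)(i-1)}(\omega_i,\omega'_i)$. Fix the observed value of $v_{m+b}$ by $\omega_m=3$, and put $\omega_0=0$.

In the forms with first index $i$, the variables with index $i+e$ carry the power of $t$ with exponent $e(e+1)-(2b-1)(i-1)$. Since $e(e+1)>0$ unless $e\in\{0,-1\}$, we obtain, with $x=x_{b,p}$,

$$\begin{aligned}L_{i,p}&=t^{-(2b-1)(i-1)}\big[x(i)\omega_i+\omega'_i-\omega_{i-1}+O(t)\big],\\ L'_{i,\alpha(i)}&=t^{-(2b-1)(i-1)}\big[\alpha(i)\omega_i+\omega'_i+O(t)\big].\end{aligned}$$

Here $O(t)$ denotes a linear form with coefficients $O(t)$. The value $q$ of the test is the minimum of the sum of squares of these $2m$ forms over the $2m-1$ hidden inputs.

At $t=0$, the brackets other than that of $L_{1,p}$ form an invertible triangular system in the hidden variables. For small $t$ we may therefore use them as coordinates. In these coordinates the remaining bracket is an affine function with bounded coefficients. Its constant term tends to $3\prod_i(x(i)-\alpha(i))$, and its coefficient on the bracket of $L'_{1,\alpha(1)}$ tends to $1$. The two brackets with $i=1$ have weight $1$, and all other weights tend to infinity. Hence

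$$q\ \xrightarrow[t\to0]{}\ \frac92\prod_{i=1}^m\big(x(i)-\alpha(i)\big)^2.$$

For small $t$, this gives $\psi(q)=h_{x_{b,p}}(\alpha)$ for all tests and all choices of words. The $m(m^2-m)/2$ words can be chosen independently. We have thus shattered at least $cm^4\log m\asymp d^2\log d$ tests. ∎

### G Proof of Theorem 3.9

Take one modality $U$ with $m^2$ features, and $m^2$ scalar modalities indexed by $(i,j)\in[m]^2$. Let $S_i$ be $U$ together with row $i$, and let $T_j$ be $U$ together with column $j$. Let $\mathcal F$ consist of these $2m$ patterns. Each $\mathcal F|_T$ has at most $m+2$ members, so $W^*\le(m+3)d$. With Theorem 3.6, this proves (a).

For an array $\beta\in\{0,1\}^{[m]\times[m]\times U}$, define

$$v^\top M_\beta v=\frac14|v_U|^2+2\sum_{i,j}\Big(v_{ij}-\sum_{l\in U}\beta_{ijl}v_l\Big)^2.$$

With probability $\frac12$, an object has pattern $S_i$ and value $e_l$, where $i\in[m]$ and $l\in U$ are uniform. Otherwise it has pattern $T_j$ and value $0$, where $j$ is uniform.

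Every squared distance is an even integer plus a number in $[0,\frac12]$. Label a pair similar exactly when its squared distance is at most $1$. Then $M_\beta$ has zero risk. With probability $\frac12$, a pair contains one object of each kind. Its squared distance is then $\frac14+2\beta_{ijl}$, with $(i,j,l)$ uniform among $m^4=d^2/4$ triples.

Let $\beta$ be uniformly random. The objects are independent of $\beta$, and the labels of the disjoint pairs carry at most $n/2\le m^4/2$ bits. Since the entries of $\beta$ are independent, the data contain on average at most half a bit about each entry. View a $[0,1]$-valued prediction as a randomized guess. By Fano's inequality and concavity, its average error on the entries has binary entropy at least $\frac12$, and so exceeds $\frac1{10}$. The expected risk is therefore at least $\frac1{20}$.

In particular, this bound applies to a learner that returns a metric with zero loss on the disjoint pairs. By symmetrization, the expected risk of that learner is at most twice the expected Rademacher complexity on those pairs. This complexity does not depend on the labels, so it is at least $\frac1{40}$. ∎
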